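\documentclass[notitlepage,aps,nofootinbib,onecolumn,prl]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{All-Pay Wars among Many Countries: Uniqueness, Diplomacy and Contagion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study all-pay wars on an arbitrary finite network of rivals. Each country secretly divides private resources between production and a single force, and cedes a fraction of its output to every rival that defeats it. We assume that resources are independent and atomless, that exposure is mutual, and that no country can forfeit all of its output. If winners receive everything that losers give up, we prove three results. The war has exactly one equilibrium. No mediation, cheap talk or side payment based on unverifiable statements changes how much any country arms. For bounded resource densities, the total squared response to a local shock is bounded independently of the number of countries, and it decays with distance on chains and planar lattices. These results also hold for Tullock contests with any exponent. By contrast, for every $\kappa\in(0,1)$, all three fail in some all-pay war where winners receive only the fraction $\kappa$ of what is forfeited.
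\end{abstract}

\maketitle

\section{1.~Introduction}

An arms race resembles an all-pay auction, since each side pays for its force whether or not it wins. Hodler and Yekta\c s \cite{HY} combined this rule with the guns-versus-butter economy of \cite{Hirshleifer,Skaperdas}. In their model two countries with private, uniformly distributed resources decide how much to arm, and the stronger takes all that is produced. Kang and Unwin \cite{KU} let the loser keep part of its output, in order to describe annexations and trade wars, and computed candidate strategies with the resource constraints set aside. They end by noting that their winner gains exactly what the loser gives up, and they propose a parameter $\kappa$ for output which escapes to third parties.

Once forfeits are partial, a country can lose to several rivals at once, so the model makes sense on any network. Three basic questions about arms races can then be put to it. Can the same world settle at different levels of armament through self-fulfilling expectations? Can diplomacy reduce arming? Can one country set off a worldwide cascade? We assume throughout that resources are independent and atomless, that rivalry is mutual, and that every country keeps some share of its output. When forfeits are pure transfers ($\kappa=1$), we show that the equilibrium is unique and that negotiation without verification leaves it unchanged. For bounded densities we also bound the spread of any local shock. We need no symmetry, no concavity, no restriction to monotone strategies and no assumption that the stakes are small. We then show that all three conclusions can fail for every $\kappa\in(0,1)$, however close to $1$.

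The usual methods do not reach these statements. The differential equations which solve two-bidder all-pay auctions \cite{AL} run into jumps in the strategies once there are three unequal bidders \cite{PR}. The uniqueness theorems for conflict networks in \cite{FO,XZZ}, and for privately informed contestants in \cite{EQ}, rest on concavity, which the all-pay rule lacks. The closest result on diplomacy is due to Pavlov \cite{Pavlov}. He shows that communication cannot change payoffs in a two-bidder all-pay auction with independent private values and no reserve price, and that it can do so when three bidders compete for one prize.

Our starting point is that the war with $\kappa=1$ is strategically zero-sum, in the sense of Moulin and Vial \cite{MV}, along each edge of the network. For finite zero-sum network games, Cai, Candogan, Daskalakis and Papadimitriou \cite{CCDP} showed that equilibria solve a linear program and that the marginals of a coarse correlated equilibrium form a Nash equilibrium. Ewerhart and Valkanova \cite{EV} applied such structure to contests, and added payoff noise is known to give uniqueness in finite zero-sum games \cite{HH,LPS}. We add two estimates special to fractional forfeiture. The first converts lost payoff into distance from the best response, despite ties and binding budgets. The second limits how much of a disturbance a country can pass on to its rivals.

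Section 2 sets out the model, and Section 3 proves existence and uniqueness and gives a way to compute the equilibrium. Sections 4 and 5 treat diplomacy and local shocks. Section 6 constructs the counterexample for $\kappa<1$, and Section 7 discusses the results.

\section{2.~Fractional Forfeiture among Many Countries}

Adapting the notation of \cite{HY,KU}, Country $i\in\{1,\dots,n\}$ has a public production level $\beta_i>0$ and a private resource level $r_i\in[0,1]$ with distribution $F_i$. It allocates $b_i\in[0,r_i]$ to force and produces $y_i=\beta_i(r_i-b_i)$. It defeats Country $j$ with probability $p_{ij}=p_{ij}(b_i,b_j)$. If it is defeated by $j$, it forfeits the fraction $\theta_{ij}\geq0$ of its output, where $\theta_{ii}=0$. The winner receives the fraction $\kappa\in[0,1]$ of the forfeit. The payoff is therefore
\begin{equation}\label{W}
W_i=y_i+\sum_j\big(\kappa\,\theta_{ji}\,p_{ij}\,y_j-\theta_{ij}\,p_{ji}\,y_i\big).
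\end{equation}
We call $i$ and $j$ rivals, written $i\sim j$, if $\theta_{ij}>0$, and we suppose that there is at least one such pair. The following assumptions apply to every result below.
\begin{itemize}
\item[(A1)] The $r_i$ are independent, and each $F_i$ is atomless.
\item[(A2)] We have $\theta_{ij}>0$ if and only if $\theta_{ji}>0$, and $\alpha_i:=1-\sum_j\theta_{ij}>0$.
\item[(A3)] Each $p_{ij}:[0,\infty)^2\to[0,1]$ is Borel, non-decreasing in $b_i$ and non-increasing in $b_j$. There is a Borel set $T_{ij}$ of ties which meets each horizontal and each vertical line at most once. At every $(b_i,b_j)\notin T_{ij}$, the functions $p_{ij}(b_i,b_j)$ and $p_{ji}(b_j,b_i)$ are continuous and sum to $1$.
\end{itemize}
The main example is the all-pay rule $p_{ij}=\one[\lambda_ib_i>\lambda_jb_j]$, where $\lambda_i>0$ is aggressive power. With $n=2$, $\kappa=1$, $\theta_{12}=\theta_{21}=1-\alpha\in(0,1)$ and uniform $F_i$, this is the game of \cite{KU}. Assumption (A3) also covers the Tullock rule $b_i^k/(b_i^k+b_j^k)$ for every $k>0$, with value $1/2$ at the origin. Different pairs may use different rules.

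Our bounds involve the constants
\begin{equation*}
B=\max_i\beta_i,\qquad M=1+\max_{i\sim j}\frac{\theta_{ji}\beta_j}{\theta_{ij}\beta_i},\qquad \gamma=\frac{\min_i\alpha_i\beta_i}{M}.
\end{equation*}
Let $\omega(\delta)$ be the largest mass that any $F_i$ gives to an interval of length $2\delta$. By (A1), $\omega(\delta)\to0$ as $\delta\to0$. If all the $F_i$ have densities bounded by $\rho$, then $\rho\geq1$ and $\omega(\delta)\leq2\rho\delta$.

As in \cite{MW}, a strategy $\sigma_i$ is a probability law for $(r_i,b_i)$ on $\{0\leq b\leq r\leq1\}$ with first marginal $F_i$. This allows randomization and ignores null sets of resource levels. The profiles $\sigma=(\sigma_1,\dots,\sigma_n)$ form a convex set, which is compact in the weak topology. An equilibrium is a profile in which each $\sigma_i$ maximizes Country $i$'s expected payoff.

\section{3.~Equilibrium Strategies}

In this section $\kappa=1$, and $U_i$ will always denote the expected payoff for this value of $\kappa$. Against $\sigma_j$, the expected net transfer from $j$ to a Country $i$ which holds $r$ and allocates $b$ is
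\begin{equation}\label{z}
z_{ij}(r,b;\sigma_j)=\E\big[\theta_{ji}\,p_{ij}(b,b_j)\,y_j-\theta_{ij}\,p_{ji}(b_j,b)\,\beta_i(r-b)\big].
\end{equation}
Put $Z_{ij}(\sigma_i,\sigma_j)=\int z_{ij}\,d\sigma_i$ and $Y_i(\sigma_i)=\int y_i\,d\sigma_i$. Then
\begin{equation}\label{skew}
U_i(\sigma)=Y_i(\sigma_i)+\sum_jZ_{ij}(\sigma_i,\sigma_j),\qquad Z_{ij}(\sigma_i,\sigma_j)=-Z_{ji}(\sigma_j,\sigma_i).
\end{equation}
We define the regret of Country $i$, and the total gain from unilateral switches to a profile $\tau$, by
\begin{equation*}
R_i(\sigma)=\sup_{\tau_i}U_i(\tau_i,\sigma_{-i})-U_i(\sigma),\qquad
D(\tau,\sigma)=\sum_i\big[U_i(\tau_i,\sigma_{-i})-U_i(\sigma)\big].
\end{equation*}

\begin{lemma}\label{L1}
The function $D$ is affine in each profile, and $D(\tau,\sigma)=-D(\sigma,\tau)$.
\end{lemma}
\begin{proof}
By eq.~\eqref{skew} we have $\sum_iU_i(\sigma)=\sum_iY_i(\sigma_i)$. Hence
\begin{equation*}
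D(\tau,\sigma)=\sum_i\big[Y_i(\tau_i)-Y_i(\sigma_i)\big]+\sum_{i,j}Z_{ij}(\tau_i,\sigma_j).
\end{equation*}
Each term involves at most one component of each profile, and both sums change sign when $\tau$ and $\sigma$ are exchanged.
\end{proof}

The next lemma says that a country with little regret is close to one particular pure strategy. Its constants do not depend on what the other countries do.

\begin{lemma}\label{L2}
For each $\sigma_{-i}$ there is a non-decreasing function $f$, with $0\leq f(r)\leq r$, such that for every strategy $\tau_i$ and every $\delta>0$
\begin{equation}\label{dist}
\E_{\tau_i}|b-f(r)|\leq\frac{R_i(\tau_i,\sigma_{-i})}{\gamma\delta}+\omega(\delta).
\end{equation}
In particular, any best response to $\sigma_{-i}$ has $b=f(r)$ almost surely. For densities bounded by $\rho$, the left side of eq.~\eqref{dist} is at most $\sqrt{8\rho R_i(\tau_i,\sigma_{-i})/\gamma}$.
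\end{lemma}
\begin{proof}
We may take $\delta<1$, since otherwise $\omega(\delta)=1$. The payoff from allocating $b$ out of $r$ is $u(r,b)=\beta_i(r-b)H(b)+L(b)$, where
\begin{equation*}
H(b)=1-\sum_j\theta_{ij}\E\,p_{ji}(b_j,b),\qquad L(b)=\sum_j\theta_{ji}\E\big[p_{ij}(b,b_j)\,y_j\big]
\end{equation*}
are the share retained and the output seized. Both are non-decreasing, and $\alpha_i\leq H\leq1$.

For fixed $j$, the events $\{(b,b_j)\in T_{ij}\}$ are disjoint for distinct $b$. So all but countably many $b$ tie with probability zero. For two such values $b<b'$, the relations $p_{ij}+p_{ji}=1$ and $y_j\leq\beta_j$ give
\begin{equation}\label{LH}
L(b')-L(b)\leq(M-1)\beta_i\big[H(b')-H(b)\big].
\end{equation}
Let $\bar H$ and $\bar L$ be the right limits of $H$ and $L$. They satisfy eq.~\eqref{LH} for all $b<b'$. The function $\bar u=\beta_i(r-b)\bar H+\bar L$ is at least $u$ and is upper semicontinuous in $b\in[0,r]$. Let $V(r)$ be its maximum and $f(r)$ its largest maximizer.

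Take $b<b'\leq r\leq1-\delta$, and put $g(s)=\bar u(s,b')-\bar u(s,b)$ and $h=\bar H(b')-\bar H(b)$. Then $g(r+\delta)-g(r)=\delta\beta_ih$, while
\begin{equation*}
g(r)=\beta_i(r-b')h-\beta_i(b'-b)\bar H(b)+\bar L(b')-\bar L(b)\leq(M-\delta)\beta_ih-\alpha_i\beta_i(b'-b).
\end{equation*}
Eliminating $h$ gives
\begin{equation}\label{cross}
(M-\delta)\,g(r+\delta)-M\,g(r)\geq M\gamma\delta\,(b'-b).
\end{equation}
If $b'=f(r)$, then $g(r)\geq0$, and so $g(r+\delta)\geq\gamma\delta(b'-b)$. If instead $b=f(r+\delta)$, then $g(r+\delta)\leq0$, and so $-g(r)\geq\gamma\delta(b'-b)$. Extend $f$ by $0$ to the left of $[0,1]$ and by $1$ to the right. The first case, applied at $r-\delta$, and the second case, applied at $r$, show that for all $0\leq b\leq r\leq1$
\begin{equation}\label{point}
V(r)-\bar u(r,b)\geq\gamma\delta\,\max\{f(r-\delta)-b,\ b-f(r+\delta),\ 0\}.
\end{equation}
Setting $b=f(r)$ and varying $\delta$ shows that $f$ is non-decreasing. Consequently
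\begin{equation}\label{point2}
|b-f(r)|\leq\frac{V(r)-u(r,b)}{\gamma\delta}+f(r+\delta)-f(r-\delta).
\end{equation}

We now take expectations. For each $t\in(0,1)$, the set of $r$ with $f(r-\delta)\leq t<f(r+\delta)$ is an interval of length $2\delta$. Integrating over $t$ gives $\E[f(r+\delta)-f(r-\delta)]\leq\omega(\delta)$. Next, the payoff from allocating $\min\{f(r)+1/k,\,r\}$ tends to $V(r)$ as $k\to\infty$, unless $f(r)=r$ and $r$ is a jump of $H$ or $L$. These exceptions are countable, hence null by (A1). Since also $u\leq V$, the supremum of Country $i$'s payoff is $\E V$. Thus $\E_{\tau_i}[V-u]=R_i(\tau_i,\sigma_{-i})$, and eq.~\eqref{point2} gives eq.~\eqref{dist}. The last two claims follow by letting $\delta\to0$ and by optimizing over $\delta$, respectively.
\end{proof}

\begin{theorem}\label{T1}
Assume (A1)--(A3) and $\kappa=1$. Then the war has exactly one equilibrium $\sigma^*$. It is pure, with $b_i=f_i(r_i)$ for non-decreasing functions $f_i$.
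\end{theorem}
\begin{proof}
Call a profile $\tau$ diffuse if every $b_i$ has an atomless law. In that case $T_{ij}$ is null for $\tau_i\otimes\sigma_j$, whatever $\sigma_j$ is. The integrand of $Z_{ij}$ is bounded and is continuous off $T_{ij}$. Hence $D(\tau,\cdot)$ is continuous, and the set $C_\tau=\{\sigma:D(\tau,\sigma)\leq0\}$ is closed.

Given diffuse profiles $\tau^1,\dots,\tau^k$, the matrix $D(\tau^m,\tau^l)$ is antisymmetric by Lemma~\ref{L1}. The minimax theorem gives a probability vector $(q_l)$ with $\sum_lD(\tau^m,\tau^l)q_l\leq0$ for every $m$. The profile $\sum_lq_l\tau^l$ then lies in every $C_{\tau^m}$. By compactness, some $\sigma^*$ lies in $C_\tau$ for all diffuse $\tau$.

To remove the restriction on $\tau$ we raise the allocations slightly, a standard device in discontinuous games \cite{Reny}. In an arbitrary profile $\tau$, replace each $b_i$ by $b_i+\xi_i(r_i-b_i)$, with $\xi_i$ independent and uniform on $[0,\eta]$, $\eta<1$. The new profile is diffuse, because $F_i$ is atomless. The change does not lower $H$ or $L$, and it lowers output by at most $\eta B$. Hence $D(\tau,\sigma^*)\leq n\eta B$ for all small $\eta$, and so $D(\tau,\sigma^*)\leq0$. Taking $\tau=(\tau_i,\sigma^*_{-i})$ shows that $\sigma^*$ is an equilibrium. By Lemma~\ref{L2} it has the stated form, where $f_i$ is the function associated with $\sigma^*_{-i}$.

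For any profile $\mu$, Lemma~\ref{L1} gives $\sum_iR_i(\mu_i,\sigma^*_{-i})=-D(\mu,\sigma^*)=D(\sigma^*,\mu)$. Summing eq.~\eqref{dist} over the countries, we obtain
\begin{equation}\label{key}
\frac1n\sum_i\E_{\mu_i}|b_i-f_i(r_i)|\leq\frac{D(\sigma^*,\mu)}{n\gamma\delta}+\omega(\delta)\qquad\text{for all }\delta>0.
\end{equation}
If $\mu$ is an equilibrium then $D(\sigma^*,\mu)\leq0$, and letting $\delta\to0$ gives $\mu=\sigma^*$.
\end{proof}

Eq.~\eqref{key} also yields approximate strategies which respect the resource constraints and carry an error bound.

\begin{cor}
In Theorem~\ref{T1}, suppose that the densities are bounded by $\rho$. For each integer $k\geq1$, a linear program with $O(nk^2)$ variables and constraints gives a profile $\mu$ with
\begin{equation*}
\frac1n\sum_i\E_{\mu_i}|b_i-f_i(r_i)|\leq4\rho\sqrt{\frac{BM}{\gamma k}}.
\end{equation*}
\end{cor}
\begin{proof}
Consider grid strategies, in which a country with $r\in[l/k,(l+1)/k)$ draws $b$ from $\{0,1/k,\dots,l/k\}$ with probabilities depending only on $l$. The variables are these probabilities, which specify $\mu$, together with numbers $v_{il}$. For each allocation available in cell $l$, require $v_{il}$ to be at least the integral over that cell, with respect to $F_i$, of its payoff against $\mu_{-i}$. Require also $\sum_{i,l}v_{il}\leq\sum_iY_i(\mu_i)$. These constraints are linear. They say that $D(\tau,\mu)\leq0$ for all grid profiles $\tau$, so they are feasible by the minimax argument above. At a solution, no country gains from a grid deviation.

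Take $f$ and $V$ from Lemma~\ref{L2} for $\mu_{-i}$, with $V=0$ on negative arguments. The function $V$ is non-decreasing and lies in $[0,BM]$. In a cell $l\geq1$, the first grid point strictly above $f((l-1)/k)$ is available, and it earns at least $V((l-1)/k)\geq V(r-2/k)$. In cell $0$ the payoff is at least $0=V(r-2/k)$. Therefore $R_i(\mu)\leq\E[V(r)-V(r-2/k)]\leq2\rho BM/k$. Now use $D(\sigma^*,\mu)\leq\sum_iR_i(\mu)$ in eq.~\eqref{key} and optimize over $\delta$.
\end{proof}

\section{4.~Equilibria with Diplomacy}

Suppose that the countries negotiate after learning their resources and before arming. A \emph{protocol} gives Country $i$ a measurable set of plans $\pi_i$, each specifying what it will say or offer after every history. This set does not depend on $r_i$, so claims about resources are unverifiable. The plans $\pi=(\pi_1,\dots,\pi_n)$, together with a random variable $\zeta$ independent of the resources, measurably determine what each country observes and a bounded net payment $t_i(\pi,\zeta)$ to it.

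Country $i$ chooses its plan from $r_i$ and an independent private random seed. It then secretly chooses $b_i\in[0,r_i]$, using these and its observations, and receives $W_i+t_i$. Payments are thus in money, which can be neither seized nor turned into force, and they need not balance. An $\epsilon$-equilibrium is a strategy profile of this extended game from which no country can gain more than $\epsilon$ in expectation.

The definition covers public and private talks of any length, mediators \cite{Forges}, tribute, burning money, and subsidies from an outside sponsor. It does not cover inspections or binding treaties.

\begin{theorem}\label{T2}
Assume (A1)--(A3), and let $f_i$ be the strategies of Theorem~\ref{T1}. If $\kappa=1$, then in every equilibrium of every protocol $b_i=f_i(r_i)$ almost surely, for all $i$. More generally, for any $\kappa\in[0,1]$ and densities bounded by $\rho$, every $\epsilon$-equilibrium of every protocol satisfies
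\begin{equation}\label{robust}
\frac1n\sum_i\E|b_i-f_i(r_i)|\leq\sqrt{\frac{8\rho\,[\epsilon+(1-\kappa)B]}{\gamma}}.
\end{equation}
\end{theorem}
\begin{proof}
Fix an $\epsilon$-equilibrium, and let $\mu_i$ be the resulting law of $(r_i,b_i)$. These pairs may be correlated across countries. We use a deviation of the kind employed by Pavlov \cite{Pavlov} for two bidders. Country $i$ draws an independent copy of its resource level and seed, and negotiates exactly as that copy would. It then ignores what it has observed and arms according to a strategy $\tau_i$, using its true $r_i$ and fresh randomness.

The joint law of $\pi$, $\zeta$ and the other countries' resources and seeds is unchanged. So $\E t_i$ is unchanged, and each $(r_j,b_j)$ with $j\neq i$ still has law $\mu_j$. Moreover, each of these pairs is now independent of $(r_i,b_i)$. Every term of eq.~\eqref{W} involves at most one other country, so the equilibrium condition implies
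\begin{equation}\label{dev}
U_i(\tau_i,\mu_{-i})-(1-\kappa)\sum_j\theta_{ji}\beta_j\leq\E W_i+\epsilon.
\end{equation}
In every realization $\sum_iW_i\leq\sum_iy_i$. Hence $\sum_i\E W_i\leq\sum_iY_i(\mu_i)=\sum_iU_i(\mu)$, whatever the correlations. Also $\sum_{i,j}\theta_{ji}\beta_j\leq nB$. Summing eq.~\eqref{dev} with $\tau=\sigma^*$ gives
\begin{equation*}
D(\sigma^*,\mu)\leq n\big[\epsilon+(1-\kappa)B\big].
\end{equation*}
Both claims now follow from eq.~\eqref{key}, the first by letting $\delta\to0$ and the second by optimizing over $\delta$.
\end{proof}

Thus for $\kappa=1$ a sponsor who cannot verify anything cannot buy any reduction in arms, however much it spends. The conclusion is stronger than equality of payoffs, since almost every type of every country builds exactly the force it would have built without talks.

\section{5.~Equilibria after a Local Shock}

Now let the countries in a non-empty set $K$ change their behavior in any way, rational or not, while all the others respond optimally. This includes comparing the equilibria before and after a change of parameters, with $K$ the countries whose payoff functions are affected. Let $n_k$ be the number of countries at distance $k$ from $K$ in the network of rivals, so that $n_0=|K|$.

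\begin{theorem}\label{T3}
Assume (A1)--(A3), $\kappa=1$, and densities bounded by $\rho$. Let $\sigma$ and $\sigma'$ be two profiles in which every $i\notin K$ plays a best response. Write these responses as $f_i$ and $f_i'$, using Lemma~\ref{L2}, and put $d_i=\E|f_i(r_i)-f_i'(r_i)|$. Then for every $\ell\geq1$ with $n_{\ell-1}>0$,
\begin{equation}\label{decay}
\sum_{i:\ \mathrm{dist}(i,K)\geq\ell}d_i^{\,2}\ \leq\ 80\Big(\frac{\rho B}{\gamma}\Big)^2\Big(\sum_{k=0}^{\ell-1}\frac1{n_k}\Big)^{-1}.
\end{equation}
\end{theorem}
\begin{proof}
Define
\begin{equation*}
\Delta_{ij}=\big[Z_{ij}(\sigma_i,\sigma_j)-Z_{ij}(\sigma_i',\sigma_j)\big]+\big[Z_{ij}(\sigma_i',\sigma_j')-Z_{ij}(\sigma_i,\sigma_j')\big].
\end{equation*}
By eq.~\eqref{skew} we have $\Delta_{ij}=-\Delta_{ji}$, so we regard $\Delta_{ij}$ as a flow from $j$ into $i$. The outflow from $i$ to $j$ is $\Delta_{ij}^-=\max\{-\Delta_{ij},0\}$.

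First we show that each $i\notin K$ absorbs flow. The terms $Y_i$ cancel between the two regrets below, and Lemma~\ref{L2} applies to each of them, so
\begin{equation}\label{absorb}
S_i:=\sum_j\Delta_{ij}=R_i(\sigma_i',\sigma_{-i})+R_i(\sigma_i,\sigma'_{-i})\geq c\,d_i^{\,2},\qquad c=\frac{\gamma}{4\rho}.
\end{equation}

Next we bound its outflow. By eq.~\eqref{z}, every $z_{ij}$ is non-decreasing in $b\in[0,r]$. A change of allocation therefore moves all of a country's net transfers in the same direction. With $u$ the payoff against $\sigma_{-i}$, $b=f_i(r)$ and $b'=f_i'(r)$, this gives
\begin{equation*}
\sum_j\big|z_{ij}(r,b;\sigma_j)-z_{ij}(r,b';\sigma_j)\big|=\big|u(r,b)-u(r,b')+\beta_i(b-b')\big|.
\end{equation*}
As $f_i$ is a best response, $u(r,b)\geq u(r,b')$ for almost every $r$. The expectation of the right side is thus at most $R_i(\sigma_i',\sigma_{-i})+Bd_i$. Adding the corresponding bound against $\sigma'_{-i}$ gives $\sum_j|\Delta_{ij}|\leq S_i+2Bd_i$. Since $2\Delta_{ij}^-=|\Delta_{ij}|-\Delta_{ij}$, we conclude that
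\begin{equation}\label{out}
\sum_j\Delta_{ij}^-\leq Bd_i\qquad(i\notin K).
\end{equation}
For $i\in K$ we use only that $z_{ij}$ lies in $[-\theta_{ij}\beta_i,\ \theta_{ji}\beta_j]$. This interval has length at most $\theta_{ij}BM$, so $\sum_j\Delta_{ij}^-\leq2BM$.

We combine these bounds using a cut-off function, as in Caccioppoli's inequality. Let $Q=\sum_{k<\ell}1/n_k$. For $i$ at distance $k<\ell$ from $K$, set
\begin{equation*}
\phi_i=\frac1Q\sum_{m<k}\frac1{n_m},\qquad e_i=\frac1{Qn_k}.
\end{equation*}
For all other $i$, set $\phi_i=1$ and $e_i=0$. Then $\phi$ vanishes on $K$, we have $\phi_j\leq\phi_i+e_i$ whenever $j\sim i$, and $\sum_ie_i^2=1/Q$. Put $X=\sum_{i\notin K}\phi_i^2d_i^2$. By eq.~\eqref{absorb}, antisymmetry and the outflow bounds,
\begin{align*}
cX&\leq\sum_{i,j}\phi_i^2\Delta_{ij}=\sum_{i,j}(\phi_j^2-\phi_i^2)\Delta_{ij}^-\\
&\leq\sum_{i\notin K}(2\phi_ie_i+e_i^2)Bd_i+2BM\sum_{i\in K}e_i^2
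\ \leq\ \frac{cX}{2}+\Big(\frac{2B^2}{c}+2BM\Big)\frac1Q.
\end{align*}
The last step uses $d_i\leq1$ and $2B\phi_id_ie_i\leq\frac c2\phi_i^2d_i^2+\frac{2B^2}{c}e_i^2$. Finally, $\gamma\leq B/M$ and $\rho\geq1$ give $4M\leq B/c$. Hence $X\leq5B^2/(c^2Q)$, which implies eq.~\eqref{decay}.
\end{proof}

Taking $\ell=1$, at most $80(\rho B/\gamma)^2|K|/d^2$ countries outside $K$ have $d_i\geq d$, however large the world is. The sum in eq.~\eqref{decay} is the lower bound of Nash-Williams \cite{NW} for electrical resistance. For fixed $|K|$, $\rho$, $B$ and $\gamma$, the total squared response beyond distance $\ell$ is $O(1/\ell)$ on a chain and $O(1/\log\ell)$ on a planar lattice.

\section{6.~Equilibria for the case $\kappa<1$}

For $\kappa=1$, two rivals have the same amount at stake in their dispute. For $\kappa<1$, the more exposed country has more at stake. We use this to arrange countries in a ring so that each cares most about the next one.

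\begin{theorem}\label{T4}
Let $\kappa\in(0,1)$ and let $N$ be a positive multiple of $3$. There is a connected war among $5N$ countries, with the all-pay rule $p_{ij}=\one[b_i>b_j]$, which satisfies (A1)--(A3) and has two pure equilibria. For $N$ of the countries, the allocations in these equilibria differ by a constant $d>0$ at every resource level. The densities are bounded by some $\rho$, and $d$, $\rho$, $B$ and $\gamma$ depend only on $\kappa$.
\end{theorem}
\begin{proof}
We will choose $\eta>0$ small and then $A\geq14$ large. Measure resources and allocations by $v=(A+1)r$ and $x=(A+1)b$. There are $N$ \emph{powers} in a ring. Each power has two \emph{raiders} as further rivals, and each raider has one \emph{producer} as its only other rival. Choose the $\beta_i$ so that output is $v-x$ for powers and producers, and $\kappa(v-x)/2$ for raiders.

\emph{Raiders and producers.} A raider has a size $m\in\{1,\dots,6\}$, and its resources have distribution function $G_m(v)=2^{\min(v,m)/m}-1$. It forfeits $1/4$ to each rival that defeats it. Its producer has $v$ uniform on $[m/\ln2,\ m/\ln2+m]$ and forfeits $1/2$. We claim that $x=v$ for the raider and $x=v-m/\ln2$ for the producer are mutual best responses, whatever the powers do.

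The raider then has no output, so the producer's payoff is $\frac12(v-x)2^{\min(x,m)/m}$. This is maximized at $x=v-m/\ln2$. The producer's allocation is therefore uniform on $[0,m]$, and its output is $m/\ln2$. A raider which lowers its allocation from $v$ to $x$ loses $\kappa(v-x)/(2\ln2)$ in seizures from the producer. It seizes no more from the power, and it keeps at most $\kappa(v-x)/2$ in output. Since $\ln2<1$, the claim follows.

\emph{Powers.} Power $i\in\mathbb Z/N\mathbb Z$ has class $a\in\{1,2,3\}$, where $a\equiv i\pmod 3$, and has $v$ uniform on $[A,A+1]$. It forfeits $2\eta/A$ to power $i+1$ and $\eta/A$ to power $i-1$. Its raiders have sizes $a$ and $a+3$, and it forfeits $4/A$ and $s_a/A$ to them, where
\begin{equation*}
s_a=\frac{3-(w+w')/2}{1-G_{a+3}(a)},\qquad w=(2+\kappa)\eta,\qquad w'=(1+2\kappa)\eta.
\end{equation*}
Assumption (A2) holds for small $\eta$ and large $A$. We say that power $i$ is in state $\chi_i=\pm1$ if, for all $v$, it allocates the amount $x_i$ in the following table.
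\begin{equation*}
\begin{array}{c|ccc}
 & a=1 & a=2 & a=3\\ \hline
\chi_i=+1 & 4 & 2 & 6\\
\chi_i=-1 & 1 & 5 & 3
\end{array}
\end{equation*}

Suppose that each of powers $i\pm1$ is in one of its two states. The payoff of power $i$ is strictly decreasing for $x>6$, and at $x=x_{i\pm1}$ it lies between its one-sided limits. At all other $x\in[0,7]$, eq.~\eqref{W} shows that it equals, up to a term independent of $x$,
\begin{equation}\label{limit}
\Lambda_a(x)+w\,\one[x>x_{i+1}]+w'\,\one[x>x_{i-1}]+O(1/A),\qquad \Lambda_a(x)=4G_a(x)+s_aG_{a+3}(x)-x.
\end{equation}
Here we used that each power's output is $A+O(1)$. The error term and its one-sided derivatives in $x$ are $O(1/A)$, uniformly in $v$ and $x$.

For $\eta=0$ we have $\Lambda_a(a+3)=\Lambda_a(a)\geq1$ and $\Lambda_a(0)=0$. The function $\Lambda_a$ is strictly convex on $[0,a]$ and on $[a,a+3]$, and has slope $-1$ thereafter. So $a$ and $a+3$ are its only maximizers, and at each of them the left derivative is positive and the right derivative is negative. The jumps at $x_{i\pm1}$ are at distance at least $1$ from both points. For small $\eta$ and large $A$, these signs of the derivatives persist on fixed neighborhoods of $a$ and $a+3$, and the payoff outside the neighborhoods stays lower. Every type of power $i$ therefore has its optimum at $a$ or $a+3$.

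It remains to compare these two choices. By the definition of $s_a$, we have $\Lambda_a(a+3)-\Lambda_a(a)=-(w+w')/2$. For $a\in\{1,3\}$, state $+1$ is the higher allocation. In that case the table shows that $x_{i+1}\in(a,a+3)$ exactly when $\chi_{i+1}=+1$, and $x_{i-1}\in(a,a+3)$ exactly when $\chi_{i-1}=-1$. For $a=2$, state $+1$ is the lower allocation and both conditions are reversed. In each class, eq.~\eqref{limit} shows that the gain from state $+1$ over state $-1$ is
\begin{equation*}
\tfrac12\big(w\,\chi_{i+1}-w'\chi_{i-1}\big)+O(1/A).
\end{equation*}
Now $w-w'=(1-\kappa)\eta>0$. For large $A$, every power therefore strictly prefers to copy the state of the next one. Thus the profile with all powers in state $+1$ and the profile with all powers in state $-1$ are both equilibria, and $d=3/(A+1)$. None of our choices depended on $N$.
\end{proof}

\begin{cor}
For every $\kappa\in(0,1)$, the uniqueness in Theorem~\ref{T1}, the exact conclusion of Theorem~\ref{T2} and the bound of Theorem~\ref{T3} each fail in some all-pay war satisfying (A1)--(A3) with bounded densities.
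\end{cor}
\begin{proof}
Uniqueness fails by Theorem~\ref{T4}. A public coin toss can select between its two equilibria, and a power's allocation is then not a function of its own resources. Finally, let $K$ be one power and take $\ell=1$. The left side of eq.~\eqref{decay} is $(N-1)d^2$, while the right side does not depend on $N$.
\end{proof}

\section{7.~Discussion}

Multiple equilibria and the value of reassurance are familiar themes in the study of arms races. Baliga and Sj\"ostr\"om \cite{BS}, for example, show that cheap talk can avert an arms race driven by mutual fear. Limits on communication have been found by Dai and Merotto \cite{DM} for symmetric linear-quadratic games, and limits on information revelation by Kartik, Squintani and Tinn \cite{KST} for two-player constant-sum games with type-independent payoffs. The fading influence of distant players has been studied in other network games \cite{NT,CR}. Prizes which depend on the rival's effort are treated under complete information by Betto and Thomas \cite{BT}.

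Within our model, a single property governs uniqueness, diplomacy and contagion. This is the assumption of no net loss which Kang and Unwin \cite{KU} adopted as a simplification. In a trade war where every lost market passes to the rival that won it, policies are determined by fundamentals, and talks without verification or enforcement cannot alter them. If some of the loss is destroyed or goes to bystanders, expectations can matter and can spread around a ring of any length. The transition is nonetheless continuous for fixed parameters. By eq.~\eqref{robust}, with bounded densities, all equilibrium outcomes lie within $O(\sqrt{1-\kappa})$ of one another on average. The examples of Section 6 have constants which grow as $\kappa\to1$.

We have assumed that a country uses one force against all its rivals. The derivation of eq.~\eqref{dev} does not need this, so it also applies to separate tariffs against each rival. For $\kappa=1$ and $\epsilon=0$, taking $\tau_i=\mu_i$ and summing over $i$ forces $\E W_i=U_i(\mu)$. Hence $\mu$ is an equilibrium without talks, with the same expected payoffs before side payments. We have not proved uniqueness in that setting, nor treated correlated resources. We also do not know whether shocks must fade with distance on networks where $\sum_k1/n_k$ converges.

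\end{document}
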